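# A re-anchored indefinite proximal subgradient algorithm and a sharp threshold for the number of matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract**

The indefinite proximal subgradient-based algorithm (IPSB) of Liu, Han and Xia treats the sum of a Lipschitz convex function, a convex quadratic and a simple convex function without inverting a matrix in its iterations. It uses the gradient of the quadratic at a single point, and in general it misses the optimal value. We ask how many such gradients, that is, matrix–vector products, are needed to lose nothing against methods that may invert. Let $M$, $L$ and $R$ be fixed, known bounds on the Lipschitz constant, the Hessian and the initial distance. With $N$ subgradient calls and unlimited linear algebra, the best worst-case error is $(1+o(1))MR/\sqrt N$. For deterministic methods in unrestricted dimension, we prove that this error is attainable with $\kappa_N\sqrt{LR/M}\,N^{1/4}$ products if and only if $\liminf\kappa_N\ge\pi/2$. The upper bound comes from a variant of IPSB in which a descent test triggers the products. If the order of the oracle calls is fixed in advance, as in gradient sliding, the necessary and sufficient condition becomes $\kappa_N\to\infty$.

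**Keywords** Composite convex optimization · Dual averaging · Indefinite proximal term · Gradient sliding · Oracle complexity

## 1 Introduction

We study the problem

$$F^*=\min_{x\in Q}\{F(x):=f(x)+h(x)\},\qquad h=q+\tilde h,\tag{1.1}$$

where $Q\subseteq\mathbb R^n$ is closed and convex, $f$ is convex and $M$-Lipschitz, $\tilde h$ is a simple closed convex function, and $q$ is a quadratic with Hessian $0\preceq\Sigma\preceq LI$. We are given a point $x_0$ within distance $R$ of a solution $x^*$. Regularized least squares problems are the standard examples.

Nesterov's dual averaging [10] minimizes the sum of the past linearizations plus a proximal term. Xiao's regularized version [13] keeps $h$ intact, so its subproblems contain $\Sigma$ and typically require linear solves. In high dimension, no deterministic method with $N$ subgradient calls can guarantee an error below $MR/\sqrt{N+1}$, even if it knows $h$ completely; see [1, 9].

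To avoid the linear solves, Liu, Han and Xia [7] proposed IPSB, whose indefinite proximal term cancels $\Sigma$. They proved convergence to a region around the optimal value. As Sect. 2.1 explains, the cancellation replaces $q$ by its linearization at the *anchor* $x_0$, so a residual error is to be expected. Moving the anchor to a new point costs one product with $\Sigma$. This leads to our question.

> How many products with $\Sigma$ are needed to recover the optimal error $MR/\sqrt N$, including its leading constant?

The closest earlier work is Lan's gradient sliding [6]. It reaches accuracy $\epsilon$ with $O(\sqrt{LR^2/\epsilon})$ gradients of a general smooth term and $O(M^2R^2/\epsilon^2+\sqrt{LR^2/\epsilon})$ subgradients, whereas the earlier method [5] evaluates both at every iteration. Sliding determines the orders of the two counts. Its inner loops have preassigned lengths, and its guarantee does not preserve the optimal constant in the subgradient count. Exactly optimal composite methods are known when the whole nonsmooth part has an available proximal map [3, 12], but those results involve no subgradient budget.

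We answer the question for deterministic methods in unrestricted dimension. Fix $L,M,R>0$ and put

$$\epsilon_N=\frac{MR}{\sqrt N},\qquad K_N^*=\sqrt{\frac{LR^2}{\epsilon_N}}=\sqrt{\frac{LR}{M}}\,N^{1/4}.\tag{1.2}$$

As $N\to\infty$, the following statements hold for methods with $N$ subgradient calls.

1. A re-anchored IPSB attains the error $(1+o(1))\epsilon_N$ with $(\pi/2+o(1))K_N^*$ products (Theorem 3.1).
2. With $\kappa K_N^*$ products and $\kappa<\pi/2$, every method loses a constant factor in the error (Theorem 4.1).
3. If the order of the calls is preassigned, a constant factor is lost for every finite $\kappa$ (Theorem 4.2).

In particular, no choice of stepsizes and preassigned loop lengths in gradient sliding can match the first statement.

Section 2 recalls IPSB and presents the new algorithm, which is analyzed in Sect. 3. Section 4 proves the lower bounds and the main result, Theorem 4.3. Section 5 concludes.

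### 1.1 Notations and preliminaries

The norm $\|\cdot\|$ is Euclidean. We write $\langle x,y\rangle_\Sigma=x^T\Sigma y$ and $\|x\|_\Sigma^2=\langle x,x\rangle_\Sigma$. Then $\|\Sigma x\|^2\le L\|x\|_\Sigma^2$, and

$$q(x)-\tfrac12\|x-a\|_\Sigma^2=q(a)+\langle\nabla q(a),x-a\rangle\qquad\forall x,a\in\mathbb R^n.\tag{1.3}$$

Since $F-\frac12\|\cdot\|_\Sigma^2$ is convex, optimality of $x^*$ gives

$$F(x)-F^*\ge\tfrac12\|x-x^*\|_\Sigma^2\qquad\forall x\in Q.\tag{1.4}$$

Likewise, if $x$ minimizes a $\beta$-strongly convex function $W$ over $Q$, then

$$W(u)\ge W(x)+\tfrac\beta2\|u-x\|^2\qquad\forall u\in Q.\tag{1.5}$$

**Definition 1.1** A *method* knows $n,Q,\tilde h,x_0,L,M,R$ and has two oracles. An *$f$-call* at $x\in\mathbb R^n$ returns $f(x)$ and some $g\in\partial f(x)$. A *$q$-call* returns $q(x)$ and $\nabla q(x)$, which amounts to one product with $\Sigma$. The method chooses the type and location of each call, and finally an output $\hat x\in Q$, deterministically from the previous answers. It is *preassigned* if its sequence of call types does not depend on the answers.

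We denote by $\mathcal E(N,K)$ the infimum, over methods with at most $N$ $f$-calls and $K$ $q$-calls, of the worst-case value of $F(\hat x)-F^*$. The worst case ranges over all dimensions, all instances of (1.1) with the given $L,M,R$, and all subgradient selections. The same infimum over preassigned methods is denoted by $\mathcal E^{\rm pre}(N,K)$.

## 2 A re-anchored proximal subgradient algorithm

We first identify the role of the anchor in IPSB and then describe how to move it.

### 2.1 PSB and IPSB

Let $s$ be the sum of $k$ subgradients of $f$ and let $\beta>0$. The proximal subgradient-based method (PSB), which is the Euclidean case of [13], minimizes $\langle s,u\rangle+kh(u)+\frac\beta2\|u-x_0\|^2$ over $Q$. IPSB replaces the proximal matrix $\beta I$ by $\beta I-k\Sigma$. Its subproblem is the case $a=x_0$ of

$$\min_{u\in Q}\Big\{\langle s,u\rangle+kh(u)+\frac\beta2\|u-x_0\|^2-\frac k2\|u-a\|_\Sigma^2\Big\}.\tag{2.1}$$

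By (1.3), this problem is $\beta$-strongly convex, and its solution depends on $q$ only through $\nabla q(a)$.

It follows that IPSB is PSB applied to $F-\frac12\|\cdot-x_0\|_\Sigma^2$. For example, take $Q=\mathbb R$, $f(x)=|x-1|$, $h(x)=q(x)=x^2$ and $x_0=0$. Then IPSB is dual averaging for $f$ alone. Its averages tend to $1$, whereas $x^*=1/2$.

### 2.2 Algorithm RIPSB

Choose $\rho\in(0,1/4]$ and an integer $T\ge\max\{2,(2LR/M)^2\}$. Set

$$\beta=\frac{M\sqrt T}{R},\qquad\lambda=\frac L\beta\le\frac12,\qquad\Gamma_0=\frac{M^2}{\beta}.$$

For $1\le k\le T$ define

$$\begin{gathered}
\frac1{m_k}=(1-\rho)\Big(\frac2{k+1}-\frac1{T+1}\Big),\qquad
\frac1{\theta_k}=\sqrt{\lambda m_k}+\frac4\rho,\qquad
\frac1{\delta_k}=\lambda k+\frac1{\rho\theta_k},\\
\nu_k=\frac{m_k}{k}\Big(1-\frac{\delta_k}{\theta_k}\Big),\qquad
\eta_k=\frac{\rho}{9k\theta_k}.
\end{gathered}\tag{2.2}$$

Besides $s$ and the anchor $a$, the algorithm stores a candidate solution $p$, an upper estimate $v$ of $f(p)+\tilde h(p)$, and a number $\Gamma>0$ that scales the descent test.

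---

**Algorithm 1: Re-anchored IPSB (RIPSB)**

**Initialization:** Compute
$$p=\arg\min_{u\in Q}\Big\{\tilde h(u)+\langle\nabla q(x_0),u\rangle+\frac\beta2\|u-x_0\|^2\Big\}.$$
Call both oracles at $p$. Set $k=1$, $s\in\partial f(p)$, $v=f(p)+\tilde h(p)$, $a=x_0$ and $\Gamma=\Gamma_0$.

1. If $k=T$, output $p$. Otherwise let $x$ solve (2.1).
2. Put $c=a+\nu_k(p-a)$ and
$$y=\arg\min_{u\in Q}\Big\{\tilde h(u)+\langle\nabla q(c),u\rangle+\frac\beta2\|u-x\|^2\Big\}.$$
3. Obtain $f(y)$ and $g\in\partial f(y)$, and compute
$$\Delta=v-f(y)-\tilde h(y)+\langle\nabla q(c),p-y\rangle-\frac\beta2\|y-x\|^2.$$
4. *(Averaging step)* If $\Delta\le\eta_k\Gamma$, set
$$s\leftarrow s+g,\qquad a\leftarrow\frac{ka+c}{k+1},\qquad\Gamma\leftarrow(1-\eta_k)\Gamma,\qquad k\leftarrow k+1,$$
and return to step 1.
5. *(Anchoring step)* Otherwise obtain $\nabla q(y)$. With $e=y-p$, set
$$a\leftarrow a+\delta_ke,\quad p\leftarrow p+\theta_ke,\quad v\leftarrow(1-\theta_k)v+\theta_k\big(f(y)+\tilde h(y)\big),\quad\Gamma\leftarrow\Big(1+\frac\rho9\Big)\Gamma,$$
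and return to step 1.

---

**Remark 2.1** Since $\nabla q$ is affine, the vectors $\nabla q(a)$, $\nabla q(p)$ and $\nabla q(c)$ are updated by the same affine combinations as $a$, $p$ and $c$. Hence there are two $q$-calls in the initialization, one in each anchoring step, and no others. Every iteration uses one $f$-call and two proximal steps for $\tilde h$ on $Q$. Unlike in [7], $x_0$ need not minimize $h$.

**Remark 2.2** The descent test resembles the choice between serious and null steps in bundle methods [4]. Its form was suggested by methods that call an oracle at random times [2, 8]. The quantity $\Gamma$ replaces the random clock, in the manner of a pessimistic estimator [11].

**Lemma 2.1** *The parameters satisfy $k/2\le m_k\le\frac43(k+1)$, $m_1\le2$, $m_T\ge T$, $0<\theta_k<1$ and $0<\delta_k\le\rho\theta_k$. Moreover, for $1\le k<T$,*

$$m_{k+1}\Big(1-\frac{\nu_k}{k+1}\Big)^2\le m_k,\tag{2.3}$$

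$$\delta_k\Big(\lambda k+\frac\lambda{\theta_k}\Big)\le1,\qquad k\delta_k(1-2\theta_k)\ge m_k\theta_k^2.\tag{2.4}$$

*Finally, $0<\eta_k\le1/2$ and*

$$-\sum_{k=1}^{T-1}\ln(1-\eta_k)\le\frac\rho9\cdot\frac\pi2\sqrt{\frac{\lambda(T+1)}{1-\rho}}+1+\ln(T-1).\tag{2.5}$$

*Proof* The first assertions follow from (2.2), $\rho\le1/4$ and
$$m_k=\frac{(k+1)(T+1)}{(1-\rho)(2T+1-k)}.$$

Put $\xi=\nu_k/(k+1)$. Then $\xi/m_k\ge\frac{1-\rho}{k(k+1)}$ and $\xi\le\frac4{3k}\le\frac4{k+2}$. Therefore
$$\frac{1-(1-\xi)^2}{m_k}=\frac{\xi(2-\xi)}{m_k}\ge\frac{2(1-\rho)}{(k+1)(k+2)}=\frac1{m_k}-\frac1{m_{k+1}},$$
which is (2.3).

The first inequality in (2.4) holds because $\lambda\le1/\rho$. The second is equivalent to
$$\frac1{\theta_k}\Big(\frac1{\theta_k}-2-\frac{m_k}{k\rho}\Big)\ge\lambda m_k.$$
Since $m_k/k\le8/3$, we have $2+m_k/(k\rho)\le4/\rho$. Both factors on the left are thus at least $\sqrt{\lambda m_k}$.

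Next, $\lambda m_k\le4k/3$ gives
$$\eta_k=\frac\rho9\cdot\frac{\sqrt{\lambda m_k}}k+\frac4{9k}\le\frac1{2\sqrt k}.$$
We use $-\ln(1-\eta)\le\eta+\eta^2$ on $[0,1/2]$, the bound $\frac{\sqrt{m_k}}k\le\frac{\sqrt{m_k}}{k+1}+\frac1k$, and $\frac1{36}+\frac49+\frac14<1$. They yield
$$-\ln(1-\eta_k)\le\frac\rho9\sqrt{\frac{\lambda(T+1)}{1-\rho}}\cdot\frac1{\sqrt{(k+1)(2T+1-k)}}+\frac1k.$$
The function $t\mapsto\big(t(2T+2-t)\big)^{-1/2}$ decreases on $(0,T+1]$, and its integral over that interval is $\pi/2$. Summing over $k$ proves (2.5). □

## 3 Convergence analysis

By induction and convexity, $p\in Q$ and $v\ge f(p)+\tilde h(p)$ throughout the run. Let $\ell$ be the sum of the $k$ linearizations of $f$ whose slopes make up $s$, so that $\ell\le kf$. To the state at step 1 we attach

$$W(u)=\ell(u)+k\tilde h(u)+k\langle\nabla q(a),u-p\rangle+\frac\beta2\|u-x_0\|^2-kv,\tag{3.1}$$

$$P=\min_{u\in Q}W(u)-\frac{m_k}2\|p-a\|_\Sigma^2.\tag{3.2}$$

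The function $W$ differs from the objective of (2.1) by a constant, so the two have the same minimizer. The first lemma bounds $P$ from above, and the second bounds its change in each step.

**Lemma 3.1** *At every visit to step 1 we have $P\le\beta R^2/2$. If $k=T$, then*
$$T\big(F(p)-F^*\big)\le\frac{\beta R^2}2-P.$$

*Proof* By (1.3),
$$\langle\nabla q(a),x^*-p\rangle=q(x^*)-q(p)-\tfrac12\|x^*-a\|_\Sigma^2+\tfrac12\|p-a\|_\Sigma^2.$$
Evaluating $W$ at $x^*$ therefore gives
$$P\le\frac{\beta R^2}2-k\big(F(p)-F^*\big)-\frac k2\|x^*-a\|_\Sigma^2+\frac{k-m_k}2\|p-a\|_\Sigma^2.$$
The second assertion follows from $m_T\ge T$. The first follows from (1.4), $m_k\ge k/2$ and
$$\|p-x^*\|_\Sigma^2+\|x^*-a\|_\Sigma^2\ge\tfrac12\|p-a\|_\Sigma^2.\qquad\square$$

**Lemma 3.2** *Initially $P\ge-M^2/(2\beta)$. The value $P^+$ after one iteration satisfies*

$$P^+\ge P-\Delta-\frac{M^2}{2\beta}\quad\text{in an averaging step},\tag{3.3}$$

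$$P^+\ge P+k\theta_k\Delta\quad\text{in an anchoring step}.\tag{3.4}$$

*Proof* Apply (1.5) to the problem defining the initial point $p$. For $u\in Q$ this gives
$$W(u)\ge\langle s,u-p\rangle+\frac\beta2\|u-p\|^2+\frac\beta2\|p-x_0\|^2\ge-\frac{M^2}{2\beta}+\frac\beta2\|p-x_0\|^2.$$
Since $a=x_0$ and $m_1L\le2L\le\beta$, the initial bound follows. From now on a superscript $+$ marks updated quantities, and $d=p-a$.

*Averaging step.* We have $(k+1)\nabla q(a^+)=k\nabla q(a)+\nabla q(c)$, and hence
$$W^+(u)=W(u)+f(y)+\langle g,u-y\rangle+\tilde h(u)+\langle\nabla q(c),u-p\rangle-v.$$
Apply (1.5) first to $W$ and then to the problem defining $y$. For $u\in Q$ we obtain
$$W^+(u)\ge W(x)-\Delta+\langle g,u-y\rangle+\frac\beta2\|u-y\|^2\ge W(x)-\Delta-\frac{M^2}{2\beta}.$$
Furthermore $p-a^+=\big(1-\frac{\nu_k}{k+1}\big)d$, so (2.3) implies (3.3).

*Anchoring step.* We omit the subscript $k$. The updates and the definition of $\Delta$ give
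$$\langle\nabla q(a^+),u-p^+\rangle-\langle\nabla q(a),u-p\rangle=-\theta\langle\nabla q(a),e\rangle+\delta\langle e,u-p^+\rangle_\Sigma,$$
$$v-v^+=\theta\Big(\Delta+\langle\nabla q(c),e\rangle+\frac\beta2\|x-y\|^2\Big).$$
Also $\nabla q(c)-\nabla q(a)=\nu\Sigma d$ and $u-p^+=(u-x)+(x-y)+(1-\theta)e$. Together with (1.5), these identities yield, for $u\in Q$,

$$\begin{aligned}
W^+(u)\ge{}&W(x)+k\theta\Delta+k\theta\nu\langle d,e\rangle_\Sigma+k\delta(1-\theta)\|e\|_\Sigma^2\\
&+\Big[\frac\beta2\|u-x\|^2+k\delta\langle\Sigma e,u-x\rangle\Big]
+\Big[\frac{k\theta\beta}2\|x-y\|^2+k\delta\langle\Sigma e,x-y\rangle\Big].
\end{aligned}$$

By completing squares and using (2.4), the sum of the two brackets is at least
$$-\frac{k\delta^2}{2\beta}\Big(k+\frac1\theta\Big)\|\Sigma e\|^2\ge-\frac{k\delta^2}2\Big(\lambda k+\frac\lambda\theta\Big)\|e\|_\Sigma^2\ge-\frac{k\delta}2\|e\|_\Sigma^2.$$
Since $p^+-a^+=d+(\theta-\delta)e$, $0<\delta<\theta$ and $m(\theta-\delta)=k\theta\nu$, we also have
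$$\frac m2\|p^+-a^+\|_\Sigma^2\le\frac m2\|d\|_\Sigma^2+k\theta\nu\langle d,e\rangle_\Sigma+\frac{m\theta^2}2\|e\|_\Sigma^2.$$
The mixed terms cancel on subtraction, leaving
$$P^+\ge P+k\theta\Delta+\frac12\big[k\delta(1-2\theta)-m\theta^2\big]\|e\|_\Sigma^2.$$
The last term is nonnegative by (2.4). □

**Theorem 3.1** *Let $0<\rho\le1/4$ and $T\ge\max\{2,(2LR/M)^2\}$. Algorithm 1 terminates with a point $p\in Q$ such that*

$$F(p)-F^*\le\Big(1+\frac1T\Big)\frac{MR}{\sqrt T}.\tag{3.5}$$

*It makes at most $\bar K$ $q$-calls and at most $T+\bar K$ $f$-calls, where*

$$\bar K=(1+\rho)\frac\pi2\Big(\frac{LR(T+1)}{M\sqrt T}\Big)^{1/2}+\frac{33\ln T}{\rho}.\tag{3.6}$$

*Proof* In an averaging step, $\Delta\le\eta_k\Gamma=\Gamma-\Gamma^+$. In an anchoring step, $k\theta_k\Delta>\rho\Gamma/9=\Gamma^+-\Gamma$. Lemma 3.2 thus shows by induction that

$$P+\frac{kM^2}{2\beta}\ge\Gamma-\Gamma_0.\tag{3.7}$$

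Since $\beta R^2=TM^2/\beta=T\Gamma_0$, Lemma 3.1 gives $\Gamma\le(T+1)\Gamma_0$ at all times.

Each factor $1-\eta_k$ is applied at most once. After $S$ anchoring steps we therefore have
$$\Big(1+\frac\rho9\Big)^S\prod_{k=1}^{T-1}(1-\eta_k)\le T+1.$$
Taking logarithms, and using (2.5) and $\ln(1+\rho/9)\ge\rho/(9+\rho)$, we get
$$S\le\frac{1+\rho/9}{\sqrt{1-\rho}}\cdot\frac\pi2\sqrt{\lambda(T+1)}+\frac{9+\rho}\rho(2\ln T+1).$$
For $\rho\le1/4$ the first fraction is at most $1+\rho$. For $T\ge2$ the last term is at most $33\rho^{-1}\ln T-2$. Hence $S+2\le\bar K$. The algorithm thus terminates, with $S+2$ $q$-calls and $T+S$ $f$-calls.

At termination, (3.7), $\Gamma>0$ and Lemma 3.1 give
$$T\big(F(p)-F^*\big)\le\frac{\beta R^2}2+\frac{TM^2}{2\beta}+\Gamma_0=(T+1)\frac{MR}{\sqrt T}.\qquad\square$$

**Remark 3.1** For fixed $L,M,R$ and large $T$, the choice $\rho=T^{-1/8}\sqrt{\ln T}$ gives
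$$\bar K=\frac\pi2K_T^*+O\big(T^{1/8}\sqrt{\ln T}\big).$$

## 4 Lower bounds

Both lower bounds use one family of instances. It is built by the resisting oracle technique of [9], with a quadratic whose block structure follows the $q$-calls of the method.

Take a method with budget $(N,K)$. Add idle calls so that it makes exactly $N$ $f$-calls and $K$ $q$-calls. Then append an $f$-call at its output, followed by one more $q$-call. Number the calls $1,\dots,J$, where $J=N+K+2$, and let $\mathcal I$ be the set of the $N+1$ indices of $f$-calls. The $q$-calls divide $\{1,\dots,J\}$ into $B=K+1$ consecutive blocks $\mathcal B_1,\dots,\mathcal B_B$, each ending with its only $q$-call.

A *rule* assigns to call $i$ a real number $\zeta_i$ that depends only on the types of calls $1,\dots,i$. For a preassigned method, $\zeta_i$ may depend on the entire sequence of types.

**Lemma 4.1** *Let a method, a rule and $\mu>0$ be given, with $\mu^2+\|\zeta\|^2\le M^2$ on every possible run. There is an instance of (1.1), with $n=2J$, $x_0=0$, $\tilde h=0$ and $Q=\{x:\|x\|\le R\}$, on which the run of the method satisfies*

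$$F(\hat x)-F^*\ge\min_{i\in\mathcal I}\Big\{\mu z_i+\sum_{l<i}\zeta_lz_l\Big\}-\sum_{j:Z_j>0}\Big(\frac{Z_j}{2L}+\frac{LS_j^2}{2Z_j}\Big)\tag{4.1}$$

*for all $z\in\mathbb R^J$ with $\|z\|\le R$. Here $Z_j=\sum_{i\in\mathcal B_j}\zeta_i^2$ and $S_j=\sum_{i\in\mathcal B_j}\zeta_iz_i$.*

*Proof* When the method makes call $i$ at a point $y_i$, choose a unit vector $u_i$ orthogonal to $y_1,\dots,y_i$ and $u_1,\dots,u_{i-1}$. Define
$$\ell_i(x)=-\mu\langle u_i,x\rangle-\sum_{l<i}\zeta_l\langle u_l,x\rangle\quad(i\in\mathcal I),\qquad w_j=\sum_{i\in\mathcal B_j}\zeta_iu_i.$$
The instance will be
$$f=\max_{i\in\mathcal I}\ell_i,\qquad q(x)=\frac L2\sum_{j:Z_j>0}\frac{\langle w_j,x\rangle^2}{Z_j},$$
and the $f$-oracle returns the slope of the active piece with the smallest index.

Each answer can be given before later vectors are chosen. If $i\in\mathcal I$, every later piece takes the same value at $y_i$ as $\ell_i$, so the answer is determined by the pieces with index at most $i$. If call $i$ ends block $j$, all later vectors $w_{j'}$ are orthogonal to $y_i$, so the answer is determined by $w_1,\dots,w_j$.

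The slopes of the $\ell_i$ have norm at most $M$. The vectors $w_j$ are mutually orthogonal with $\|w_j\|^2=Z_j$, so $0\preceq\Sigma\preceq LI$. The instance is therefore admissible.

The output $\hat x=y_{J-1}$ is orthogonal to $u_{J-1}$ and $u_J$. Thus $f(\hat x)\ge\ell_{J-1}(\hat x)=-\sum_j\langle w_j,\hat x\rangle$, and
$$F(\hat x)\ge\sum_{j:Z_j>0}\Big(\frac L{2Z_j}\langle w_j,\hat x\rangle^2-\langle w_j,\hat x\rangle\Big)\ge-\sum_j\frac{Z_j}{2L}.$$
Combining this with $F^*\le F(\sum_iz_iu_i)$ proves (4.1). □

In these instances $x_0$ minimizes $h$, so the bounds below also hold under the initial condition of [7]. Taking $\zeta=0$, $\mu=M$, and $z_i=R/\sqrt{N+1}$ on $\mathcal I$ and zero elsewhere recovers the known bound

$$\mathcal E(N,K)\ge\frac{MR}{\sqrt{N+1}}\qquad\text{for every }K.\tag{4.2}$$

In the next two proofs $K=\lfloor\kappa K_N^*\rfloor$, $N$ is large, and $\mu=\sqrt{M^2-L\epsilon_N}$. A rule then meets the hypothesis of Lemma 4.1 if $\|\zeta\|^2\le L\epsilon_N$. We have $\mu\to M$, $B\to\infty$, $B=o(N)$ and

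$$\frac{M^2B^2}N=(\kappa^2+o(1))L\epsilon_N.\tag{4.3}$$

All error terms below are uniform over methods and runs.

### 4.1 Arbitrary order of calls

**Theorem 4.1** *For fixed $L,M,R>0$ and $0<\kappa<\pi/2$,*
$$\liminf_{N\to\infty}\frac{\mathcal E(N,\lfloor\kappa K_N^*\rfloor)}{\epsilon_N}\ge1+\frac{(1-\sin\kappa)^3}{108}.$$

*Proof* Put
$$\tau=\frac{(1-\sin\kappa)^2}{36},\qquad\alpha=\kappa\cos\kappa\in(0,1),\qquad\sigma=1-\frac{\alpha\tau}2-2\tau^{3/2}.$$
Then $1-\tau\le\sigma\le1$. Let
$$\omega=\frac R{\sqrt N},\qquad n_0=\Big\lceil\frac{\sqrt\tau N}B\Big\rceil,\qquad D=\tau\mu\omega\cos\kappa.$$
With $\phi_j=\kappa\big(1-\frac{j-1}B\big)$ for $1\le j\le B+1$, define
$$r_j=\frac D{\cos\phi_j},\qquad b_j=D(\tan\phi_j-\tan\phi_{j+1})\quad(j\le B).$$
The $r_j$ are positive and decreasing, $r_1=\tau\mu\omega$, and $\sum_jb_j=r_1\sin\kappa$.

Call an $f$-call *early* if it is among the first $n_0$ calls of its block, and *late* otherwise. In block $j$ we make the following choices.

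| Call | $\zeta_i$ | $z_i$ |
|---|---|---|
| early $f$-call | $r_j/\big(n_0(\sigma+\tau)\omega\big)$ | $(\sigma+\tau)\omega$ |
| late $f$-call | $0$ | $\sigma\omega$ |
| $q$-call | $\sqrt{Lb_j}$ | the value for which $S_j=r_j-r_{j+1}$ |

The numbers $\zeta_i$ do not depend on future calls, so they form a rule.

*The size of $\zeta$.* Write $Z_j=Lb_j+Z_j'$, where $Z_j'$ comes from the early calls. Since $\sigma+\tau\ge1$, we have $Z_j'\le\tau^2M^2/n_0$. By (4.3),

$$\sum_jZ_j'\le\big(\tau^{3/2}\kappa^2+o(1)\big)L\epsilon_N.\tag{4.4}$$

As $\sum_jLb_j\le\tau L\epsilon_N$, we get $\|\zeta\|^2\le L\epsilon_N$ for large $N$.

*The size of $z$.* The $f$-calls of block $j$ contribute a number in $[0,r_j]$ to $S_j$, and $S_j\in[0,r_j]$. The $q$-call of that block therefore has $z_i^2\le r_j^2/(Lb_j)$. Moreover $b_j\ge D\kappa/(B\cos^2\phi_{j+1})$, and $\cos\phi_{j+1}/\cos\phi_j\to1$ uniformly in $j$ because $\kappa<\pi/2$. Hence the $q$-calls contribute at most
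$$(1+o(1))\frac{DB^2}{L\kappa}=(\alpha\tau+o(1))R^2$$
to $\|z\|^2$. There are at most $Bn_0=(\sqrt\tau+o(1))N$ early calls, so
$$\frac{\|z\|^2}{R^2}\le\sigma^2+\tau^{3/2}(2+\tau)+\alpha\tau+o(1).$$
Since $\sigma^2\le1-\alpha\tau-4\tau^{3/2}+\tau^2$ and $\tau\le1/36$, the right side is less than $1$ for large $N$.

*The minimum in (4.1).* The blocks before block $j$ contribute $r_1-r_j\ge0$ to $\sum_{l<i}\zeta_lz_l$. For an early call of block $j$, the expression in braces is thus at least $\mu(\sigma+\tau)\omega$. For a late call it equals
$$\mu\sigma\omega+(r_1-r_j)+r_j=\mu(\sigma+\tau)\omega.$$

*The sum in (4.1).* By the Cauchy–Schwarz inequality,
$$S_j^2=\Big(D\int_{\phi_{j+1}}^{\phi_j}\sec\phi\tan\phi\,d\phi\Big)^2\le b_j\cdot D\int_{\phi_{j+1}}^{\phi_j}\tan^2\phi\,d\phi=b_j\Big(b_j-\frac{D\kappa}B\Big).$$
Using $Z_j\ge Lb_j$, we obtain
$$\sum_j\Big(\frac{Z_j}{2L}+\frac{LS_j^2}{2Z_j}\Big)\le\sum_jb_j-\frac{D\kappa}2+\sum_j\frac{Z_j'}{2L}=\tau\mu\omega\Big(\sin\kappa-\frac\alpha2\Big)+\sum_j\frac{Z_j'}{2L}.$$

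Finally $\mu\omega/\epsilon_N\to1$. By (4.1) and (4.4), the lower limit in the theorem is at least
$$\sigma+\tau-\tau\sin\kappa+\frac{\alpha\tau}2-\frac{\kappa^2\tau^{3/2}}2\ge1+\tau(1-\sin\kappa)-4\tau^{3/2}=1+\frac{(1-\sin\kappa)^3}{108}.\qquad\square$$

**Remark 4.1** The points with polar coordinates $(r_j,\phi_j)$ lie on the perpendicular from $(r_1,\kappa)$ to the ray $\phi=0$, and the $b_j$ are the distances between consecutive points. To first order in $\tau$, the extra error is $r_1$ minus the length of this perpendicular. It vanishes when $\kappa$ reaches a right angle.

### 4.2 Preassigned order of calls

If the block lengths are known beforehand, the partial sums in (4.1) can return to zero before each $q$-call. The $q$-calls then use none of the budget $\|z\|\le R$.

**Theorem 4.2** *For fixed $L,M,R>0$ and $\kappa\ge1$,*
$$\liminf_{N\to\infty}\frac{\mathcal E^{\rm pre}(N,\lfloor\kappa K_N^*\rfloor)}{\epsilon_N}\ge1+\frac1{10240\,\kappa^2}.$$

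*Proof* Let $n_j$ be the number of $f$-calls in block $j$. Call the block *long* if $n_j\ge(N+1)/(2B)$. The long blocks contain at least half of all $f$-calls, and each has $n_j\ge2$ for large $N$. Put
$$\tau=\frac1{640\kappa^2},\qquad\omega=\frac R{\sqrt{(N+1)(1-\tau/4)}}.$$
In a long block let $t_l=\tau\sin^2(\pi l/n_j)$ for $0\le l\le n_j$. Number its $f$-calls by $l=0,\dots,n_j-1$, and assign to them
$$z_i=\omega(1-t_l),\qquad\zeta_i=\mu\,\frac{t_{l+1}-t_l}{1-t_l}.$$
For all other $f$-calls take $z_i=\omega$ and $\zeta_i=0$. For $q$-calls take $z_i=\zeta_i=0$.

The products $\zeta_iz_i$ telescope. Thus every $S_j$ is zero, and every expression in braces in (4.1) equals $\mu\omega$.

In a long block, $\sum_{l<n_j}(1-t_l)^2\le\sum_{l<n_j}(1-t_l)=n_j(1-\tau/2)$. Hence $\|z\|\le R$. Also $|\zeta_i|\le2\pi\tau M/n_j$ in such a block, so (4.3) gives
$$\|\zeta\|^2\le\frac{8\pi^2\tau^2M^2B^2}{N+1}=\big(8\pi^2\tau^2\kappa^2+o(1)\big)L\epsilon_N\le L\epsilon_N$$
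for large $N$. By (4.1), the lower limit is at least
$$\Big(1-\frac\tau4\Big)^{-1/2}-4\pi^2\tau^2\kappa^2\ge1+\frac\tau8-40\tau^2\kappa^2=1+\frac1{10240\,\kappa^2}.\qquad\square$$

### 4.3 The sharp threshold

We can now answer the question of the introduction.

**Theorem 4.3** *Fix $L,M,R>0$, let $(K_N)$ be a sequence of positive integers, and put $\kappa_N=K_N/K_N^*$. In the deterministic model of Definition 1.1, as $N\to\infty$:*

1. *$\sqrt N\,\mathcal E(N,K_N)\to MR$ if and only if $\liminf\kappa_N\ge\pi/2$.*
2. *$\sqrt N\,\mathcal E^{\rm pre}(N,K_N)\to MR$ if and only if $\kappa_N\to\infty$.*

*Proof* Both errors are nonincreasing in $K$. If the condition in part 1 fails, then $K_N\le\lfloor\kappa K_N^*\rfloor$ infinitely often for some $\kappa\in(0,\pi/2)$, and Theorem 4.1 rules out the limit. If the condition in part 2 fails, the same inequality holds infinitely often for some finite $\kappa\ge1$, and Theorem 4.2 applies.

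For sufficiency, (4.2) shows that only upper bounds are needed. Fix $\gamma\in(0,1)$ and choose $\rho\in(0,1/4]$ with $(1+\rho)\gamma^{1/4}<1$. For large $N$, run Algorithm 1 with $T=\lfloor\gamma N\rfloor$. By Theorem 3.1, its error is at most $(\gamma^{-1/2}+o(1))\epsilon_N$, and
$$\bar K=\Big((1+\rho)\gamma^{1/4}\frac\pi2+o(1)\Big)K_N^*.$$

Under the condition in part 1, we have $\bar K\le K_N$ and $T+\bar K\le N$ for large $N$. The algorithm is then within budget, and letting $\gamma\uparrow1$ proves part 1.

Under the condition in part 2, put $K'=\min\{K_N,\lfloor\sqrt N\rfloor\}$ and $n'=\lfloor N/K'\rfloor$, so that $\bar K=o(K')$. Preassign $K'$ rounds, each consisting of one $q$-call followed by $n'$ $f$-calls. Simulate Algorithm 1 on this schedule, making an idle call whenever the scheduled type differs from the one required.

Each required $q$-call wastes at most $n'$ scheduled $f$-calls. The simulation therefore uses or wastes at most
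$$T+\bar K+\bar Kn'=(\gamma+o(1))N$$
of them. The schedule provides $K'n'\ge N-\sqrt N$, so the simulation finishes for large $N$. Letting $\gamma\uparrow1$ proves part 2. □

## 5 Conclusions

The indefinite term of IPSB removes matrix inversion by freezing the quadratic at an anchor. For fixed $L,M,R$ and $N\to\infty$, refreshing the anchor with $(\pi/2+o(1))\sqrt{LR/M}\,N^{1/4}$ products restores the optimal subgradient error together with its leading constant. In high dimension, no deterministic method achieves this with a smaller constant, and no preassigned deterministic method achieves it with any finite constant.

We have not determined the exact limiting error below the threshold, and our lower bounds do not cover randomized methods. Algorithm 1 needs $L$, $M$, $R$ and the horizon in advance. The constant in the logarithmic term of (3.6) has not been optimized, and we have not tested the algorithm numerically.
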